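\documentclass{amsart}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,enumitem,hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\ex}{\mathbb{E}}
\newcommand{\pol}{\mathsf{P}}
\newcommand{\calb}{\mathcal{B}}
\newcommand{\calf}{\mathcal{F}}
\newcommand{\calk}{\mathcal{K}}
\newcommand{\calq}{\mathcal{Q}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\dist}{dist}

\newtheorem{definition}{Definition}
\newtheorem{proposition}{Proposition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{asm}{Assumption}
\newtheorem{cor}{Corollary}

\begin{document}

\title[Exact Simulation and Hardness of MFVI]{On Exact Simulation and Hardness of\\ Mean-Field Variational Inference}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Mean-field variational inference (MFVI) replaces a posterior by the closest product measure. This measure is the equilibrium of a McKean--Vlasov diffusion, and its density is known only implicitly, even up to a constant. We show that it can nevertheless be sampled with no error at all. For every strongly log-concave posterior on $\R^d$ with condition number $\kappa$, and every partition of the variables into blocks, an algorithm that evaluates only the log posterior and its gradient returns a point with exactly the MFVI law, in expected time polynomial in $d$ and $\kappa$. The interaction between blocks need not be weak. The proof gives a new representation of MFVI, as a subcritical branching process. Conversely, in high dimension $\kappa^{1-o(1)}$ evaluations are necessary even to sample with constant error, or to estimate the optimal evidence lower bound. Since the posterior can be sampled and the evidence estimated at a cost polynomial in $d$ and $\log\kappa$, MFVI can be exponentially harder than the log-concave inference problem it approximates.
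\end{abstract}

\maketitle

\section{Introduction}\label{sec:intro}

A Bayesian model and a set of observations determine a posterior $p(\theta)=e^{-V(\theta)}/Z$ for a latent variable $\theta\in\R^d$. The negative log joint density $V$ can be evaluated, while the evidence $Z$ and expectations under $p$ are high-dimensional integrals. \emph{Variational inference} \cite{blei} trades these integrals for an optimization problem. Split $\theta$ into $m$ blocks, and let $\calq$ be the set of probability measures under which the blocks are independent. \emph{Mean-field variational inference (MFVI)} asks for
\begin{equation}\label{eq:mfvi}
\nu^*=\arg\min_{\nu\in\calq}J(\nu),\qquad J(\nu):=D(\nu\|p)-\log Z,
\end{equation}
where $D$ is the Kullback--Leibler divergence. The number $-J(\nu)\le\log Z$ is the \emph{evidence lower bound (ELBO)}.

Ghosh, Lu, Nowicki and Zhang \cite{glnz} represent MFVI as a gradient flow, as a system of parabolic equations, and as a stochastic differential equation (SDE) of McKean--Vlasov type. Their aim is algorithmic: they propose to obtain $\nu^*$ as the stationary law of the SDE, for instance from a system of Markov chains, and they leave the development of such methods open. The proposal meets a difficulty that ordinary Monte Carlo does not have. The drift of the SDE depends on the unknown law, so no unnormalized density is available with which to accept or reject a move. Simulation therefore brings three biases, from the finite time horizon, the time step and the finite number of particles. We show that all three can be removed at polynomial cost. We also show that a polynomial cost in the condition number cannot be avoided.

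\textbf{Contributions:} Suppose that $V$ is strongly convex and smooth, with condition number $\kappa$, and is accessed through its values and gradients.
\begin{itemize}
\item Theorem~\ref{thm:main} gives an algorithm whose output has law exactly $\nu^*$ and whose expected cost is polynomial in $d$ and $\kappa$. It has no failure probability. The number and sizes of the blocks are arbitrary, the interaction may be strong and may involve all blocks at once, and no derivative beyond a Lipschitz gradient is needed. Corollary~\ref{cor:mv} draws the same conclusion for the equilibrium of the convex granular media equation.
\item Theorem~\ref{thm:general} isolates a principle that does not need joint convexity. At any nondegenerate solution of the mean-field equations, a sampler whose cost is polynomial in the inverse accuracy can be turned into an exact one. The main step, Proposition~\ref{pro:branch}, represents the unknown potential of $\nu^*$ as an expectation over a subcritical branching process.
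\item Theorem~\ref{thm:lower} shows that $\kappa^{1-o(1)}$ queries are necessary when $d\gg\log\kappa\gg1$, even for sampling within total variation $1/4$ or for estimating the optimal ELBO within $1$. This separates MFVI exponentially from Bayesian inference itself, which for the same targets has cost polynomial in $d$ and $\log\kappa$.
\end{itemize}
These are results about complexity. The exponent in Theorem~\ref{thm:main} is large, we have not tried to optimize it, and we do not propose the algorithm for practical use.

\textbf{Prior Work:} Uniqueness of $\nu^*$ under strong log-concavity is due to Lacker, Mukherjee and Yeung \cite{lmy}. Lacker \cite{lacker} proved exponential convergence of the SDE by a coupling argument, which we reuse in Sec.~\ref{sec:sde}. Coordinate ascent converges geometrically under log-concavity and related conditions \cite{al,lz,ccp}, but each of its steps is an exact high-dimensional integral. The implementable methods with guarantees are polyhedral optimization \cite{jcp} and the particle algorithm of \cite{dwzz}, analyzed further in \cite{nv}. Their cost bounds grow polynomially in the inverse accuracy, as do those of Kook et al.\ \cite{kook} for general mean-field equilibria. Sharrock et al.\ \cite{smfk} recently reduced the bias of an $N$-particle approximation from $N^{-1}$ to $N^{-2}$ for a class of convex objectives. Randomized multilevel methods \cite{acj} give unbiased estimates of expectations under such equilibria, but they do not give samples. We know of no published exact polynomial-time sampler for $\nu^*$, and of no published separation like Theorem~\ref{thm:lower}.

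Several of our tools are classical. They include Bernoulli factories \cite{ko,np,huber}, Poisson acceptance rules \cite{br}, coupling from the past \cite{pw}, branching representations of nonlinear equations \cite{mckean,hl}, and the Nystr\"om method for integral equations \cite{anselone}. Branching representations normally need a short time horizon or a small nonlinearity. Here the smallness is produced by a Newton step built from a particle approximation. The idea of reaching exactness through a very rare exhaustive computation appears, for finite Markov chains, in \cite{glmp}.

\textbf{Organization:} Sec.~\ref{sec:bayes} fixes the model of computation and recalls exact simulation for explicit densities. Sec.~\ref{sec:form} formulates MFVI and states the sampling theorems. Sec.~\ref{sec:sde} extracts two estimates from the SDE. Sec.~\ref{sec:branch} builds the branching representation, and Sec.~\ref{sec:exact} turns it into an exact sampler. Sec.~\ref{sec:lower}, which does not use Secs.~\ref{sec:sde}--\ref{sec:exact} beyond the existence and uniqueness of $\nu^*$, proves the lower bound. Two auxiliary lemmas are proved in Appendix~\ref{sec:proofs}.

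\section{Exact Simulation of the Bayesian Posterior}\label{sec:bayes}

We work in the real-number model that is usual in exact simulation. An \emph{operation} is an arithmetic operation or comparison, an evaluation of $\exp$, $\log$ or the integer part, a draw of a uniform or Gaussian variable, or a \emph{query}, which returns $V(x)$ and $\nabla V(x)$ at a chosen point $x$. The \emph{cost} of a run is its number of operations. We use Wald's inequality without comment: if each call to a subroutine has conditional expected cost at most $t$, then all calls together have expected cost at most $t$ times their expected number. Different calls use independent randomness.

Let $U$ be $\frac12$-strongly convex with Lipschitz gradient, and let $X$ have density proportional to $e^{-U}$. Integration by parts gives $d=\ex\langle X,\nabla U(X)\rangle\ge\frac14\ex|X|^2-|\nabla U(0)|^2$. Gaussian concentration for strongly log-concave measures \cite{bgl} then yields
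\begin{equation}\label{eq:tail}
\Pr\big(|X|>2\sqrt d+2|\nabla U(0)|+t\big)\le e^{-t^2/4},\qquad t\ge0 .
\end{equation}
When $U$ can be evaluated, such an $X$ can be drawn exactly. The following lemma combines known couplings. For completeness it is proved in Sec.~\ref{sec:cftp}.

\begin{lemma}\label{lem:cftp}
Let $B\ge\max(d,2)$. Suppose that $U$ is $\frac12$-strongly convex, $\nabla U$ is $B$-Lipschitz and $|\nabla U(0)|\le B$. Given queries to $U$, one can sample exactly from the density proportional to $e^{-U}$ at expected cost at most $B^c$, where $c$ is universal.
\end{lemma}

An \emph{$s$-coin} is a Bernoulli variable with mean $s$. We use one published result on transforming coins of unknown mean.

\smallskip\noindent
{\bf Theorem} (Huber \cite{huber}). \emph{Given $C>1$ and $\eps\in(0,1)$, there is a procedure that turns independent $s$-coins into a $Cs$-coin, for every $s$ with $Cs\le1-\eps$. Its expected number of coins and operations is $O(C/\eps)$.}
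\smallskip

It allows us to shrink the range of an unbiased estimator whose mean is known to be small. The proof is in Sec.~\ref{sec:compress}.

\begin{lemma}\label{lem:compress}
Let $t>0$ be given, and suppose that we can draw independent copies of $\xi\in[-1,1]$ with $|\ex\xi|\le t$. Then we can draw $\xi'\in[-2t,2t]$ with $\ex\xi'=\ex\xi$, using $O(1+t^{-2})$ copies and operations in expectation.
\end{lemma}

\section{MFVI Formulation}\label{sec:form}

From now on points of $\R^d$ are denoted by $x,y,z$. We write $x_i$ for the $i$-th block of $x$, and $(x_i,z_{-i})$ for $z$ with its $i$-th block replaced by $x_i$. For a probability measure $\mu$ with finite second moment, define
\[
k(x,z):=\sum_{i=1}^m\big[V(x_i,z_{-i})-V(0,z_{-i})\big],\qquad
\Psi_\mu(x):=\int k(x,z)\,\mu(dz).
\]
The function $\Psi_\mu$ is \emph{additive}, that is, a sum of functions of single blocks. Optimality in \eqref{eq:mfvi} with respect to each factor is expressed by the mean-field equation
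\begin{equation}\label{eq:fixed}
\nu^*(dx)\propto e^{-\Psi_*(x)}dx,\qquad \Psi_*:=\Psi_{\nu^*}.
\end{equation}
Its solutions are stationary laws of the SDE representation \cite{glnz,lacker},
\[
dX_t=-\nabla\Psi_{\mathrm{Law}(X_t)}(X_t)\,dt+\sqrt2\,dB_t .
\]

\begin{asm}\label{asm:lc}
$V$ is $1$-strongly convex, $\nabla V$ is $\kappa$-Lipschitz for a known $\kappa$, and $|\nabla V(0)|\le1$.
\end{asm}

Any smooth strongly convex potential takes this form after rescaling and after moving the origin to a point found by gradient descent.

\begin{theorem}\label{thm:main}
There are a universal constant $c$ and a randomized algorithm with the following property. For every partition into blocks and every $V$ satisfying Assumption~\ref{asm:lc}, the algorithm stops almost surely, its output has law exactly $\nu^*$, and its expected cost is at most $(2\kappa d)^c$.
\end{theorem}

\begin{cor}\label{cor:mv}
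Let $V_1$ satisfy Assumption~\ref{asm:lc}, and let $V_2$ be even and convex with $\kappa$-Lipschitz gradient. Given queries to both, the McKean--Vlasov equilibrium $\mu\propto\exp(-V_1-V_2*\mu)$ can be sampled exactly at expected cost polynomial in $d$ and $\kappa$.
\end{cor}
\begin{proof}
Apply Theorem~\ref{thm:main}, after recentering, to $V_1(x_1)+V_1(x_2)+V_2(x_1-x_2)$ with two blocks. By symmetry and uniqueness (Lemma~\ref{lem:stable} below), the solution of \eqref{eq:fixed} is $\mu\otimes\mu$.
\end{proof}

We deduce Theorem~\ref{thm:main} from a statement that allows nonconvex $V$ and several solutions of \eqref{eq:fixed}. Let $w(x):=1+|x|^2$, and let $\calb$ be the Banach space of Borel functions with $\|f\|:=\sup|f|/w<\infty$. The linearization of \eqref{eq:fixed} in the potential is $I+\calk$, where
\[
\calk f(x):=\int\big(k(x,z)-\Psi_*(x)\big)f(z)\,\nu^*(dz).
\]
We write $W_1$ and $W_2$ for the Wasserstein distances.

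\begin{asm}\label{asm:gen}
The measure $\nu^*$ is a solution of \eqref{eq:fixed}, and the following hold for known numbers $A\ge2d$ and $c_0\ge1$.
\begin{enumerate}[label=(\roman*)]
\item Regularity: $\nabla V$ is $A$-Lipschitz, $V$ is $1$-strongly convex in each block separately, $|\nabla V(0)|\le A$, and $\int w\,d\nu^*\le A$.
\item Nondegeneracy: $\|f\|\le A\|f+\calk f\|$ for all $f\in\calb$.
\item Pilot sampler: given $\eps\in(0,1)$, a procedure whose only randomness consists of fair bits, and whose cost is always at most $(A/\eps)^{c_0}$, returns a point with law within $W_1$ distance $\eps$ of $\nu^*$.
\end{enumerate}
\end{asm}

\begin{theorem}\label{thm:general}
Under Assumption~\ref{asm:gen}, $\nu^*$ can be sampled exactly at expected cost at most $A^c$, where $c$ depends only on $c_0$.
\end{theorem}

We record some bounds on the kernel. Let $L$ be $\sqrt m$ times the given Lipschitz bound on $\nabla V$, and put $\ell(x,z):=k(x,z)-k(x,0)$. The $i$-th block of $\nabla_xk(x,z)$ is $\nabla_iV(x_i,z_{-i})$, and $\ell(0,z)=\ell(x,0)=0$. Hence
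\begin{equation}\label{eq:kernel}
\begin{gathered}
|\nabla_xk(x,z)-\nabla_xk(x,z')|\le L|z-z'|,\qquad|\ell(x,z)|\le L|x||z|,\\
|\ell(x,z)-\ell(x',z)|\le L|x-x'||z|,\qquad|\ell(x,z)-\ell(x,z')|\le L|x||z-z'| .
\end{gathered}
\end{equation}
Under Assumption~\ref{asm:gen}(i), every $\Psi_\mu$ is $1$-strongly convex, its gradient is $A$-Lipschitz, and $|\nabla\Psi_\mu(0)|\le A+L\int|z|\,d\mu$.

\section{MFVI: Estimates from the SDE Representation}\label{sec:sde}

This section verifies Assumption~\ref{asm:gen} under Assumption~\ref{asm:lc}. Within it, $\pol$ denotes a universal power of $2\kappa d$ that may change from line to line.

A minimizer $\nu^*$ of \eqref{eq:mfvi} exists, because $\calq$ is weakly closed and $D(\cdot\|p)$ has weakly compact sublevel sets. It has finite second moment, and the Gibbs variational principle, applied to each factor, gives \eqref{eq:fixed}; compare \cite{lmy,al}. Integration by parts gives $d=\int\langle x,\nabla\Psi_*\rangle d\nu^*=\int\langle x,\nabla V\rangle d\nu^*$, and so $\int|x|^2d\nu^*\le2d+1$.

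Suppose that the pairs $(X_i,Y_i)$, $i=1,\dots,m$, are independent and square integrable, with $X\sim\mu$ and $Y\sim\nu^*$. Then $\nabla_i\Psi_\mu(X)=\ex[\nabla_iV(X)\mid X_i,Y_i]$, and likewise for $Y$. As in \cite{lacker}, it follows that
\begin{equation}\label{eq:monotone}
\begin{aligned}
\ex\langle X-Y,\nabla\Psi_\mu(X)-\nabla\Psi_*(Y)\rangle
&=\ex\langle X-Y,\nabla V(X)-\nabla V(Y)\rangle\\
&\ge\ex|X-Y|^2 .
\end{aligned}
\end{equation}

\begin{lemma}\label{lem:stable}
Let $\mu\propto e^{-U}$ have finite second moment, where $U$ is additive with Lipschitz gradient. Then $W_2(\mu,\nu^*)\le\sup|\nabla U-\nabla\Psi_\mu|$. In particular, \eqref{eq:fixed} has only one solution.
\end{lemma}
\begin{proof}
Call the supremum $\eps$. Run the stationary Langevin diffusions $X$ and $Y$ with potentials $U$ and $\Psi_*$, from independent initial points and with the same Brownian motion. Both potentials are additive, so the pairs of blocks stay independent. By \eqref{eq:monotone}, $a(t)=\ex|X_t-Y_t|^2$ satisfies $a'\le-2a+2\eps\sqrt a\le-a+\eps^2$. Let $t\to\infty$.
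\end{proof}

\begin{proposition}\label{pro:verify}
Assumption~\ref{asm:lc} implies Assumption~\ref{asm:gen}, with $A=\pol$ and a universal $c_0$.
\end{proposition}
\begin{proof}
Part (i) follows from the moment bound above.

\emph{Nondegeneracy.} By \eqref{eq:kernel}, for any $f\in\calb$ the function $\calk f$ is additive, vanishes at $0$, and has a Lipschitz gradient with $\sup|\nabla\calk f|\le\pol\|f\|$. Put $g=f+\calk f$, $u=\calk f$ and $v=\calk g=u+\calk u$. Let $\mu_t\propto e^{-tu}\nu^*$. Since $u$ is Lipschitz and $\nu^*$ has Gaussian tails,
\[
\frac{d\mu_t}{d\nu^*}=1-t\Big(u-\int u\,d\nu^*\Big)+O(t^2)\quad\text{in }L^1(w\,d\nu^*)\text{ as }t\downarrow0 .
\]
Because $|\nabla_x\ell(x,z)|\le L|z|$, this gives
\begin{equation}\label{eq:response}
\nabla\Psi_{\mu_t}-\nabla\Psi_*=-t\nabla\calk u+O(t^2)
\end{equation}
uniformly on $\R^d$. Thus $\nabla(\Psi_*+tu)-\nabla\Psi_{\mu_t}=t\nabla v+O(t^2)$, and Lemma~\ref{lem:stable} yields $W_2(\mu_t,\nu^*)\le t\sup|\nabla v|+O(t^2)$. By \eqref{eq:kernel}, the left side of \eqref{eq:response} has norm at most $LW_2(\mu_t,\nu^*)$. Dividing by $t$, we get $\sup|\nabla\calk u|\le L\sup|\nabla v|$. Therefore
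\[
\|u\|\le\sup|\nabla u|\le(1+L)\sup|\nabla v|\le\pol\|g\|,
\]
and $f=g-u$ satisfies (ii).

\emph{Pilot sampler.} Let $h>0$ be small and $n=\lceil h^{-2}\rceil$. Start particles $X^0,\dots,X^n$ at the origin. At step $t=0,\dots,n-1$, particle $t$ serves as the environment of the later particles and is then discarded:
\[
X^j_{t+1}=X^j_t-h\nabla_xk(X^j_t,X^t_t)+\sqrt{2h}\,\xi^j_t,\qquad t<j\le n .
\]
The coordinates of all the $\xi_t^j$ are independent, and each is $n^{-1/2}$ times a sum of $n$ fair signs. The output is $X^n_n$.

Let $dY=-\nabla\Psi_*(Y)\,ds+\sqrt2\,dB$ with an independent $Y_0\sim\nu^*$. Realize $\xi^n_t$ as the coordinatewise quantile transform of $h^{-1/2}(B_{(t+1)h}-B_{th})$. A normalized sum of $n$ signs is within $W_2$ distance $O(n^{-1/2})$ of a standard Gaussian \cite{rio}, so these two vectors differ by $O(dh^2)$ in mean square. Set
\[
\Delta_t=X^n_t-Y_{th},\qquad a_t=\ex|\Delta_t|^2,\qquad\Gamma_t=\nabla_xk(X^n_t,X^t_t)-\nabla\Psi_*(Y_{th}).
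\]
Since $\ex|Y_{th+s}-Y_{th}|^2\le\pol h$ for $0\le s\le h$, we have $\ex|\Delta_{t+1}-\Delta_t+h\Gamma_t|^2\le\pol h^3$.

Condition on the noises of particles $0,\dots,t-1$. Then the pairs of blocks of $(X^n_t,Y_{th})$ are independent, $Y_{th}\sim\nu^*$, and $X^t_t$ is a copy of $X^n_t$ independent of both. So \eqref{eq:monotone} gives $\ex\langle\Delta_t,\Gamma_t\rangle\ge a_t$. Also $\ex|\Gamma_t|^2\le\pol(1+a_t)$. For $h\le1/\pol$ we obtain
\[
a_{t+1}\le\big(1+\tfrac h2\big)\big[(1-2h)a_t+\pol h^2(1+a_t)\big]+\big(1+\tfrac2h\big)\pol h^3\le(1-h)a_t+\pol h^2 .
\]
Hence $a_n\le\pol h$, and $h=\eps^2/\pol$ gives (iii).
\end{proof}

\section{MFVI: Branching Representation}\label{sec:branch}

In this section and the next, Assumption~\ref{asm:gen} is in force. The symbol $\pol$ now denotes a power of $A$ whose exponent depends only on $c_0$ and may change from line to line. These bounds are known, so an algorithm may use them. They do not depend on the parameters $\zeta$, $r$ and $N$ while those are still free. By \eqref{eq:tail} and Jensen's inequality, we can fix $\eta=1/\pol\le\frac14$ such that
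\begin{equation}\label{eq:eta}
\int e^{2\eta w}\,d\nu^*\le1.1 .
\end{equation}

\begin{definition}[{\bf Accuracy}]
Let $\calf$ consist of the following functions of $y$, for all $x,z\in\R^d$:
\[
\frac{\ell(x,y)}{w(x)},\qquad\frac{\ell(y,z)}{w(z)},\qquad\frac{\ell(x,y)\ell(y,z)}{w(x)w(z)},\qquad w(y)^2 .
\]
A probability measure $\mu$ is $\zeta$-accurate if $|\int\phi\,d(\mu-\nu^*)|\le\zeta$ for all $\phi\in\calf$.
\end{definition}

For a probability measure $\mu$ with at most $N$ atoms, define
\[
q_\mu(dx)\propto e^{-\Psi_\mu(x)+\eta w(x)}dx,\qquad a_\mu(x):=e^{\Psi_\mu(x)-\eta w(x)-\Psi_*(x)} .
\]
The potential of $q_\mu$ can be evaluated, and Lemma~\ref{lem:cftp} samples $q_\mu$ exactly. For every such $\mu$, accurate or not,
\begin{equation}\label{eq:prop}
a_\mu(x)\,q_\mu(dx)\ \text{ is a positive multiple of }\nu^*(dx).
\end{equation}
Rejection sampling would therefore succeed if we could flip an $a_\mu(x)$-coin. The obstacle is that $a_\mu$ contains the unknown $\Psi_*$.

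\begin{proposition}\label{pro:branch}
There is $\zeta=1/\pol$ such that the following holds whenever $\mu$ is $\zeta$-accurate and has at most $N$ atoms. Given $\mu$ and $x$, one can draw a random number $\hat a_\mu(x)$ with
\[
\ex\,\hat a_\mu(x)=a_\mu(x),\qquad e^{-2\eta w(x)}\le\hat a_\mu(x)\le e^{-\eta w(x)/2},
\]
at expected cost at most $(AN)^cw(x)$, where $c$ depends only on $c_0$. Moreover, $\int a_\mu\,dq_\mu\ge0.9$.
\end{proposition}

The rest of this section proves the proposition.

\subsection{A Newton form of the mean-field equation}

Let $\mu$ be $\zeta$-accurate with $\zeta\le\eta$. Let $\sigma$ be the probability measure proportional to $e^{-\Psi_\mu}$, and define
\[
F:=\Psi_*-\Psi_\mu,\qquad\bar k(x,z):=k(x,z)-\Psi_\mu(x)=\int\big(\ell(x,z)-\ell(x,z')\big)\mu(dz').
\]
For $\rho\in\{\mu,\sigma,\nu^*\}$ let $C_\rho f(x):=\int\bar k(x,z)f(z)\rho(dz)$. Finally, put
\[
b(x):=\int\bar k(x,z)\,\sigma(dz),\qquad e(x,z):=\int\bar k(x,y)\bar k(y,z)\,(\mu-\sigma)(dy).
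\]

\begin{lemma}\label{lem:nystrom}
If $\zeta\le1/\pol$, then:
\begin{enumerate}[label=(\alph*)]
\item $\|F\|\le\zeta$, $|\bar k(x,z)|\le\pol\sqrt{w(x)w(z)}$, and each $C_\rho$ has norm at most $\pol$ on $\calb$;
\item $|b(x)|\le\pol\zeta\,w(x)$ and $|e(x,z)|\le\pol\zeta\,w(x)w(z)$;
\item $I+C_\mu$ is invertible on $\calb$, and its inverse has norm at most $\pol$.
\end{enumerate}
\end{lemma}
\begin{proof}
Since $F(x)=\int\ell(x,\cdot)\,d(\nu^*-\mu)$, we have $\|F\|\le\zeta$. Next, $\sigma\propto e^F\nu^*$ and $|e^F-1|\le\zeta we^{\eta w}$, so \eqref{eq:eta} gives $\int w^2\,d|\sigma-\nu^*|\le\pol\zeta$. Every member of $\calf$ is bounded by $\pol w^2$, and thus $\sigma$ is $\pol\zeta$-accurate. In particular $\int w^2d\rho\le\pol$ for all three measures, and (a) follows from \eqref{eq:kernel}.

The bound on $b$ holds because $b(x)=\int\ell(x,\cdot)\,d(\sigma-\mu)$. For $e$, write
\[
\bar k(x,y)\bar k(y,z)=\iint\big(\ell(x,y)-\ell(x,y')\big)\big(\ell(y,z)-\ell(y,z')\big)\,\mu(dy')\mu(dz').
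\]
After expansion this is, as a function of $y$, a linear combination of members of $\calf$ whose coefficients have absolute sum at most $\pol w(x)w(z)$. This proves (b). It also proves the same bound on $e$ with $\nu^*$ in place of $\sigma$, so $(C_{\nu^*}-C_\mu)C_\mu$ has norm at most $\pol\zeta$.

For (c), note that $(C_{\nu^*}-\calk)f=F\int f\,d\nu^*$. For small $\zeta$, nondegeneracy thus gives $\|f\|\le2A\|(I+C_{\nu^*})f\|$ on $\calb$. If $g=(I+C_\mu)f$, then
\[
(I+C_{\nu^*})C_\mu f=C_\mu g+(C_{\nu^*}-C_\mu)C_\mu f .
\]
Hence $\|f\|\le\|g\|+\|C_\mu f\|\le\pol\|g\|+\pol\zeta\|f\|$, and the last term can be absorbed. Since $C_\mu$ has finite rank, injectivity of $I+C_\mu$ implies invertibility.
\end{proof}

We have $F(x)=\int\bar k(x,z)\nu^*(dz)$ and $\nu^*\propto e^{-F}\sigma$. Therefore $F\int e^{-F}d\sigma=C_\sigma e^{-F}$. Separating the linear terms, we get $F+C_\sigma F=H$, where
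\begin{equation}\label{eq:H}
H:=b+C_\sigma\big(e^{-F}-1+F\big)-F\int\big(e^{-F}-1\big)d\sigma .
\end{equation}
The operator $C_\sigma$ need not be small, so we cannot iterate this equation directly. Instead we write $(I+C_\mu)F=H+(C_\mu-C_\sigma)F$ and substitute $F=H-C_\sigma F$ on the right. This gives the exact identity
\begin{equation}\label{eq:newton}
F=(I+C_\mu)^{-1}\big[H+C_\mu H-C_\sigma H-E\big],\qquad E(x):=\int e(x,z)F(z)\,\sigma(dz).
\end{equation}
Now every term on the right either has a coefficient of order $\zeta$ or is at least quadratic in $F$.

\subsection{Random expansions}

Let $0<r\le\eta/4$, take $\zeta=r^2$ small enough for Lemma~\ref{lem:nystrom}, and put $u:=F/(rw)$. Then $|u|\le1$. Call a procedure \emph{cheap} if its expected cost is bounded by a fixed power of $AN/r$, uniformly in its input points.

First we show that there is a cheap way to draw a pair $(Y,\chi)$ such that
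\begin{equation}\label{eq:weighted}
\ex[\chi f(Y)]=\int f\,d\sigma\quad(f\in L^1(\sigma)),\qquad0\le\chi\,w(Y)^j\le2\,j!\,\eta^{-j}\quad(j\ge0).
\end{equation}
We have $\sigma=s^{-1}e^{-\eta w}q_\mu$ with $s=\int e^{-\eta w}dq_\mu$. By \eqref{eq:eta} and Jensen's inequality,
\[
s^{-1}=\frac{\int e^{\eta w+F}d\nu^*}{\int e^Fd\nu^*}\le1.21,
\]
so $1-s\le\frac14$. A sample from $q_\mu$ yields a $(1-s)$-coin, and Huber's theorem turns such coins into $2(1-s)$-coins. Choose $j\ge0$ with probability $2^{-j-1}$ and multiply $j$ of the latter coins. The product has mean $\frac12\sum_j(1-s)^j=1/(2s)$. Draw an independent $Y\sim q_\mu$, and let $\chi$ be this product times $2e^{-\eta w(Y)}$. Then \eqref{eq:weighted} holds.

\begin{definition}[{\bf Expansion}]
A function $f$ has an expansion of size $\lambda$ if a cheap procedure, given $x$, returns a random coefficient $\xi\in[-1,1]$ and a random list of points $x^1,\dots,x^M$, possibly empty, such that $\ex M\le3$ and
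\[
f(x)=\lambda\,w(x)\;\ex\Big[\xi\prod_{j=1}^Mu(x^j)\Big].
\]
\end{definition}

The procedure does not have to evaluate $u$. Expansions obey three rules.
\begin{itemize}
\item Sizes may be increased. If $f$ and $g$ have sizes $\lambda$ and $\lambda'$, then $f\pm g$ has size $\lambda+\lambda'$: select one summand with probability proportional to its size.
\item If $f$ has size $\lambda$, then $C_\sigma f$ has size $\pol\lambda$. Draw $(Y,\chi)$, expand $f$ at $Y$, and use $|\chi\bar k(x,Y)w(Y)|\le\pol w(x)$.
\item If $f$ has size $\lambda$, then $C_\mu f$ and $(I+C_\mu)^{-1}f$ have size $\pol\lambda$. Indeed, let $z^j$ be the distinct atoms of $\mu$. Both $C_\mu$ and $(I+C_\mu)^{-1}-I$ have the form $f\mapsto\sum_j\alpha_j(x)f(z^j)$, with coefficients that can be computed by inverting a matrix of order at most $N$. The norm bounds of Lemma~\ref{lem:nystrom} say that $\sum_j|\alpha_j(x)|w(z^j)\le\pol w(x)$. Select $j$ with probability proportional to its term in this sum, and expand $f$ at $z^j$.
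\end{itemize}
Each rule selects a single expansion, so the bound $\ex M\le3$ is preserved.

\begin{lemma}\label{lem:expand}
$F$ has an expansion of size $\pol r^2$.
\end{lemma}
\begin{proof}
By \eqref{eq:newton} and the rules, it suffices to treat $E$ and the three terms of \eqref{eq:H}.

The variable $\chi\bar k(x,Y)$ has mean $b(x)$ and is bounded by $\pol w(x)$. Lemmas~\ref{lem:nystrom}(b) and~\ref{lem:compress} turn it into a cheap unbiased estimator bounded by $\pol r^2w(x)$. This is an expansion of $b$ with $M=0$.

Similarly, $\int\bar k(x,y)\bar k(y,z)\mu(dy)-\chi\bar k(x,Y)\bar k(Y,z)$ has mean $e(x,z)$ and is bounded by $\pol w(x)w(z)$. The same lemmas give a cheap unbiased estimator $\hat e(x,z)$ bounded by $\pol r^2w(x)w(z)$. With a fresh pair $(Y,\chi)$,
\[
E(x)=\ex\big[\chi\,\hat e(x,Y)\,rw(Y)\cdot u(Y)\big].
\]
This is an expansion of size $\pol r^3$ with $M=1$.

For the second term of \eqref{eq:H}, expand the exponential. Choose $j\ge2$ with probability $2^{1-j}$, and take the list of $j$ copies of $Y$, so that $\ex M=3$. The factor multiplying $u(Y)^j$ is $2^{j-1}\chi\bar k(x,Y)(-rw(Y))^j/j!$. By \eqref{eq:weighted} and $2r/\eta\le\frac12$, its modulus is at most $\pol w(x)(j+1)(2r/\eta)^j\le\pol r^2w(x)$.

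For the last term, choose $j\ge1$ with probability $2^{-j}$, and take the list consisting of $x$ and $j$ copies of $Y$. Again $\ex M=3$. The factor multiplying $u(x)u(Y)^j$ has modulus $rw(x)\,2^j\chi\,(rw(Y))^j/j!\le2rw(x)(2r/\eta)^j\le\pol r^2w(x)$. These bounds also justify exchanging the series and the expectations.
\end{proof}

\subsection{The branching process}

\begin{proof}[Proof of Proposition~\ref{pro:branch}]
Fix $r=1/\pol$ so small that the size in Lemma~\ref{lem:expand} is at most $r/6$. Then
\begin{equation}\label{eq:tree}
u(x)=\tfrac16\,\ex\Big[\xi\prod_{j=1}^Mu(x^j)\Big],\qquad|\xi|\le1,\quad\ex M\le3 .
\end{equation}
Define a recursive procedure $S(x)$ as follows. With probability $\frac56$ it returns $0$. Otherwise it draws the expansion at $x$ and returns $\xi\prod_jS(x^j)$, using independent calls. Each call has at most $\frac12$ children in expectation, whatever its input. So the expected total number of calls is at most $2$, the procedure is cheap, and $|S(x)|\le1$. The function $v(x)=\ex S(x)$ satisfies \eqref{eq:tree} and $|v|\le1$. Subtracting the two equations gives $\sup|u-v|\le\frac12\sup|u-v|$. Thus $v=u$, and we have the branching representation
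\[
\Psi_*(x)=\Psi_\mu(x)+r\,w(x)\,\ex S(x).
\]

Put $t=2rw(x)$ and $s=(1-u(x))/2$, so that $a_\mu(x)=e^{-(\eta+r)w(x)}e^{ts}$. Let $n$ be a Poisson$(t)$ variable conditioned to be positive. Then $\ex n\le1+t$ and $\ex s^n=(e^{ts}-1)/(e^t-1)$. With independent copies $S_j$ of $S(x)$, set
\[
\hat a_\mu(x):=e^{-(\eta+r)w(x)}\Big[1+(e^t-1)\prod_{j=1}^n\frac{1-S_j}2\Big].
\]
This has mean $a_\mu(x)$, lies between $e^{-(\eta+r)w(x)}$ and $e^{-(\eta-r)w(x)}$, and has the stated cost. Finally, $\int a_\mu\,dq_\mu=1/\int e^{\eta w+F}d\nu^*\ge0.9$ by \eqref{eq:eta}.
\end{proof}

\section{MFVI: Exact Simulation}\label{sec:exact}

Fix $\zeta$ as in Proposition~\ref{pro:branch}. An empirical measure of pilot samples is $\zeta$-accurate with high probability, but not surely, and our only test of accuracy takes exponential time. We will therefore almost always use the sample untested. On rare occasions we draw a bad sample on purpose and add the mass needed to restore the shape of the output law. By \eqref{eq:prop}, this can be done without knowing any normalizing constant.

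\subsection{Good and bad samples}

Let $\hat\mu$ be the law of the output of the pilot sampler with accuracy $\eps$, projected onto the ball $\{|y|\le R_0\}$, where $R_0\ge1$. By \eqref{eq:kernel}, each $\phi\in\calf$ is $\pol R_0^3$-Lipschitz on this ball, and $|\phi|\le\pol w^2$ everywhere. Hence $|\int\phi\,d(\hat\mu-\nu^*)|\le\pol R_0^3\eps+\pol/R_0$. Fix $R_0=\pol$, and then $\eps=1/\pol$, so that $\hat\mu$ is $\zeta/2$-accurate. Sampling from $\hat\mu$ costs $\pol$. By running through all values of the fair bits, we can list the atoms and weights of $\hat\mu$ at cost $2^{\pol}$.

For $|y|\le R_0$, the functions $\ell(x,y)/w(x)$ and $\ell(y,x)/w(x)$ are $\pol$-Lipschitz in $x$, are bounded by $\pol/(1+|x|)$, and vanish at $x=0$. Restrict the parameters $x,z$ in the definition of $\calf$ to a grid of mesh $1/\pol$, containing $0$, in a ball of radius $\pol$. This gives an explicit family $\calf_0\subset\calf$ with at most $2^{\pol}$ members that is $\zeta/8$-dense in $\calf$ for the supremum norm on $\{|y|\le R_0\}$.

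Let $\Pi=\hat\mu^{\otimes N}$. For $\omega=(z^1,\dots,z^N)$ in its support, let $\mu_\omega$ be the empirical measure, and abbreviate the subscript $\mu_\omega$ to $\omega$. Call $\omega$ \emph{good} if $|\int\phi\,d(\mu_\omega-\hat\mu)|\le\zeta/4$ for all $\phi\in\calf_0$, and \emph{bad} otherwise. If $\omega$ is good, then $\mu_\omega$ is $\zeta$-accurate.

To draw bad samples efficiently we sample from a union bound, in the manner of Karp and Luby \cite{kl}. Let $B=\pol$ bound $|\phi-\int\phi\,d\hat\mu|$ on the ball for all $\phi\in\calf_0$, and define
\[
G(\omega):=\sum_{\phi\in\calf_0\cup(-\calf_0)}\ \prod_{j=1}^N\exp\Big\{\frac{\zeta}{4B^2}\Big(\phi(z^j)-\int\phi\,d\hat\mu-\frac\zeta4\Big)\Big\}.
\]
Then $G\ge1$ on bad samples, and Hoeffding's lemma gives
\begin{equation}\label{eq:delta}
\Pi(\mathrm{bad})\le\delta:=\int G\,d\Pi\le2|\calf_0|\,e^{-N\zeta^2/(32B^2)} .
\end{equation}
The probability measure $\delta^{-1}G\,\Pi$ is an explicit mixture of at most $2|\calf_0|$ product measures. Consequently there is $T=2^{\pol}\ge4$, \emph{independent of $N$}, such that each of the following tasks costs at most $TN$: testing whether $\omega$ is good, computing $G(\omega)$ and $\delta$, and sampling from $\delta^{-1}G\,\Pi$.

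By \eqref{eq:tail}, there is $R=\pol$ such that $q_\omega(|x|>R)\le1/T$ for every $N$ and every $\omega$. By \eqref{eq:kernel}, any two samples satisfy $|\Psi_\omega(x)-\Psi_{\omega'}(x)|\le L'|x|$ with $L'=2LR_0$. Put
\[
\Lambda_0:=\exp\big(L'R+2\eta(1+R^2)\big),\qquad\Lambda_1:=\Lambda_0\exp\big(L'^2/(2\eta)\big).
\]
These numbers do not depend on $N$, and $\log(T\Lambda_1)\le\pol$. By \eqref{eq:delta} we can now fix $N=\pol$ such that
\begin{equation}\label{eq:N}
\delta\,T\Lambda_1\le1 .
\end{equation}

\subsection{The algorithm}

Define a coin $I_\omega(x)$ as follows. Run the procedure for $\hat a_\omega(x)$, and return $1$ with probability equal to its output. If the run meets an impossible instruction, such as a singular matrix or a probability outside $[0,1]$, return $0$; this can happen only for bad $\omega$. The run is also subject to at most one test of $\omega$. If $|x|>R$, the test is made at the start. If $|x|\le R$, it is made only if the run is unfinished after $TN$ operations. If the test finds $\omega$ bad, return $0$, and otherwise let the run continue. Thus:
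\begin{itemize}
\item for good $\omega$, $\ex I_\omega(x)=a_\omega(x)$;
\item for bad $\omega$, $I_\omega(x)\le\mathbf 1_{\{|x|\le R\}}$, and the cost is $O(TN)$.
\end{itemize}

The sampler repeats independent rounds until a point is accepted, and outputs that point. A round is ordinary with probability $1-1/T$, and is a repair round otherwise.

\smallskip
\emph{Ordinary round.} Draw $\omega\sim\Pi$ and $X\sim q_\omega$. Accept $X$ if $I_\omega(X)=1$.

\smallskip
\emph{Repair round.} Draw $\omega\sim\delta^{-1}G\,\Pi$ and test it. If it is good, end the round without accepting. If it is bad, draw and test samples from $\Pi$ until a good one $\omega'$ is found. Draw $X\sim q_\omega$, set
\[
\Lambda:=\Lambda_0\,e^{\Psi_\omega(X)-\Psi_{\omega'}(X)}\,\hat a_{\omega'}(X),
\]
and accept $X$ with probability
\begin{equation}\label{eq:repair}
\frac{(T-1)\,\delta}{G(\omega)}\,\big(\Lambda-I_\omega(X)\big).
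\end{equation}

\begin{proof}[Proof of Theorem~\ref{thm:general}]
\emph{The rounds are well defined.} By Proposition~\ref{pro:branch},
\[
\Lambda_0e^{-L'|X|-2\eta w(X)}\le\Lambda\le\Lambda_0e^{L'|X|-\eta w(X)/2},
\]
and so $I_\omega(X)\le\mathbf 1_{\{|X|\le R\}}\le\Lambda\le\Lambda_1$. Together with $G(\omega)\ge1$ and \eqref{eq:N}, this shows that \eqref{eq:repair} lies in $[0,1]$.

\emph{The output is exact.} The definition of $a_\omega$ gives $\ex[\Lambda\mid\omega,\omega',X]=\Lambda_0a_\omega(X)$. Consider the sub-probability law of the point accepted in one round. Ordinary rounds contribute
\[
\Big(1-\frac1T\Big)\int\Pi(d\omega)\;\ex I_\omega(x)\;q_\omega(dx),
\]
and repair rounds contribute
\[
\Big(1-\frac1T\Big)\int_{\mathrm{bad}}\Pi(d\omega)\,\big(\Lambda_0a_\omega(x)-\ex I_\omega(x)\big)\,q_\omega(dx).
\]
The uncontrolled terms $\ex I_\omega(x)$ with $\omega$ bad cancel. The sum is
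\[
\Big(1-\frac1T\Big)\int\Pi(d\omega)\,\big(\mathbf 1_{\mathrm{good}}(\omega)+\Lambda_0\mathbf 1_{\mathrm{bad}}(\omega)\big)\,a_\omega(x)\,q_\omega(dx).
\]
By \eqref{eq:prop} this is a multiple of $\nu^*$, and its mass is at least $\frac34\cdot\frac34\cdot0.9>\frac12$. So the expected number of rounds is at most $2$, and the output has law $\nu^*$.

\emph{The expected cost is polynomial.} Drawing $\omega\sim\Pi$ costs $\pol$. By Lemma~\ref{lem:cftp}, drawing $X\sim q_\omega$ has expected cost $\pol$ for every $\omega$, and $\ex w(X)\le\pol$. Consider an ordinary round with good $\omega$. The run of $\hat a_\omega(X)$ has expected cost $\pol$. A test made after $TN$ operations at most doubles the cost of the run. A test made at the start adds at most $TN\,q_\omega(|x|>R)\le N$ in expectation. The coins of bad samples add $O(\delta TN)=O(N)$. A repair round has expected cost $O(TN)+\pol$ and occurs with probability $1/T$. Thus each round has expected cost $\pol$, and so does the sampler.
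\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Combine Proposition~\ref{pro:verify} with Theorem~\ref{thm:general}.
\end{proof}

\section{MFVI: Harder than Bayesian Inference}\label{sec:lower}

Under Assumption~\ref{asm:lc}, the algorithms of Lov\'asz and Vempala \cite{lv} sample from $p$ within any fixed total variation error, and estimate $\log Z$ within any fixed additive error, with a number of queries polynomial in $d$ and $\log\kappa$. One might hope to replace $\kappa$ by $\log\kappa$ in Theorem~\ref{thm:main} as well, at least if exactness is given up. This is impossible.

\begin{theorem}\label{thm:lower}
There is a universal constant $C$ with the following property. Let $\kappa\ge C$ and $d\ge C\log\kappa$, and let all blocks be scalar. Consider a randomized algorithm that performs one of these tasks for every $V$ satisfying Assumption~\ref{asm:lc}:
\begin{enumerate}[label=(\alph*)]
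\item return a point whose law is within total variation distance $1/4$ of $\nu^*$;
\item return, with probability at least $2/3$, a number within $1$ of $J(\nu^*)$.
\end{enumerate}
Then for some such $V$ its expected number of queries is at least
\[
\kappa^{\,1-C/\sqrt{\log\kappa}-C\sqrt{(\log\kappa)/d}} .
\]
\end{theorem}

In particular, take $\kappa=e^{c_1d}$ for a small constant $c_1>0$. Then sampling from the posterior and estimating the evidence take polynomially many queries in $d$, while their mean-field counterparts take $e^{\Omega(d)}$.

The proof hides a random direction, as is customary for oracle lower bounds \cite{ny}. We place a steep wall in the tail of a Gaussian. The posterior just gives up the little mass behind the wall. A product measure can avoid the wall cheaply only by shifting its mean, and so it reveals where the wall is.

\begin{proof}
Throughout, $C$ is taken sufficiently large. Put $\tau=\sqrt{2\log\kappa}$, $t=\tau-40>0$ and $R=\sqrt d+\tau+40$. For $v\in\{\pm d^{-1/2}\}^d$ define
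\[
\Omega_0=\{|x|\le R\},\qquad\Omega_v=\Omega_0\cap\{\langle v,x\rangle\le t\},\qquad V_v(x)=\frac{|x|^2}2+\frac{\kappa-1}2\dist(x,\Omega_v)^2,
\]
and define $V_0$ in the same way from $\Omega_0$. All these potentials satisfy Assumption~\ref{asm:lc} and are minimized at the origin. Let $\nu_v$ be the MFVI solution for $V_v$, let $\gamma=N(0,I)$, and let $\xi\sim\gamma$. Up to the constant $\frac d2\log2\pi$, the objective is
\[
J_v(\nu)=D(\nu\|\gamma)+\frac{\kappa-1}2\int\dist(x,\Omega_v)^2\,\nu(dx).
\]

\emph{Step 1: an upper bound on the optimum.} Project first onto the half-space and then onto the ball. The first projection does not increase the norm, and the second stays in the half-space. Hence $\dist(x,\Omega_v)\le(\langle v,x\rangle-t)_++(|x|-R)_+$. At $x=\xi-40v$ this is at most $(\langle v,\xi\rangle-\tau)_++(|\xi|-\sqrt d-\tau)_+$. By Gaussian concentration, each of the two terms has second moment at most $\int_0^\infty2s\,e^{-(\tau+s)^2/2}ds\le2/(\kappa\tau^2)$. Testing $J_v$ with the product measure $N(-40v,I)$ gives $J_v(\nu_v)\le801$. Consequently
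\begin{equation}\label{eq:wall}
D(\nu_v\|\gamma)\le801,\qquad\nu_v\big(\langle v,x\rangle\ge t+1\big)\le\frac{1602}{\kappa-1}.
\end{equation}
In the same way, testing with $\gamma$ gives $\min_\calq J_0\le1$.

\emph{Step 2: the mean moves away from the wall.} Write $\nu_v$ as the law of $T(\xi)$, where $T(x)=(T_i(x_i))_i$ and each $T_i$ is increasing. By \eqref{eq:fixed}, each factor of $\nu_v$ is $1$-strongly log-concave, so $T$ is $1$-Lipschitz by Caffarelli's contraction theorem \cite{caffarelli}. Let $g_i(s)=T_i(s)-s$. Talagrand's inequality \cite{talagrand} gives
\begin{equation}\label{eq:tal}
\sum_i\ex\,g_i(\xi_i)^2=W_2(\nu_v,\gamma)^2\le2D(\nu_v\|\gamma)\le1602 .
\end{equation}
The function $f(x)=\langle v,T(x)\rangle$ is $1$-Lipschitz, so its variance under any translate of $\gamma$ is at most $1$. We claim that
\begin{equation}\label{eq:shift}
\ex f(\xi)<-20 .
\end{equation}
Let $h=\tau-1$. The $\chi^2$ divergence of $N(hv_i,1)$ from $N(0,1)$ is $e^{h^2/d}-1$. Two applications of the Cauchy--Schwarz inequality, with \eqref{eq:tal} and $d\ge C\log\kappa$, give
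\begin{align*}
\big|\ex f(\xi+hv)-\ex f(\xi)-h\big|&\le\sum_i|v_i|\,\big|\ex g_i(\xi_i+hv_i)-\ex g_i(\xi_i)\big|\\
&\le\sqrt{1602\,(e^{h^2/d}-1)}\le1 .
\end{align*}
If \eqref{eq:shift} fails, then $\ex f(\xi+hv)\ge t+18$. By Chebyshev's inequality, the set $\{f\ge t+1\}$ then has measure at least $\frac12$ under $N(hv,I)$. By the Neyman--Pearson lemma, among all such sets the half-space $\{\langle v,x\rangle\ge h\}$ has the least $\gamma$-measure. Therefore
\[
\nu_v\big(\langle v,x\rangle\ge t+1\big)=\gamma(f\ge t+1)\ge\int_{\tau-1}^{\tau-1/2}\frac{e^{-s^2/2}}{\sqrt{2\pi}}\,ds\ge\frac{e^{\tau/2}}{6\kappa}.
\]
For large $\kappa$ this contradicts \eqref{eq:wall}, which proves \eqref{eq:shift}.

There are two consequences. First, the mean of $\nu_v$ has norm greater than $20$, so \eqref{eq:tal} gives $J_v(\nu_v)\ge D(\nu_v\|\gamma)>200$. Second, $\nu_v(\langle v,x\rangle\le-10)\ge0.99$ by Chebyshev's inequality, and $\nu_v(|x|\le2\sqrt d)\ge0.99$ by \eqref{eq:tal}, since $d$ is large. So the cone
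\[
\mathcal C_v=\big\{x\ne0:\ \langle v,x\rangle\le-5|x|/\sqrt d\big\}
\]
has $\nu_v$-measure at least $0.98$.

\emph{Step 3: queries rarely find the wall.} Draw $v$ uniformly, and run the algorithm on $V_0$ and on $V_v$ with the same internal randomness. The run on $V_0$ is independent of $v$. Let $Q$ be its number of queries; we may assume $\ex Q<\infty$. If the projection $\bar x$ of a query point onto $\Omega_0$ satisfies $\langle v,\bar x\rangle\le t$, then $\bar x$ is also its projection onto $\Omega_v$, and the two potentials have the same value and gradient at that point. Since $|\bar x|\le R$, Hoeffding's inequality and a union bound give
\[
\Pr(\text{the two runs differ})\le e^{-t^2d/(2R^2)}\,\ex Q .
\]
In task (a), the output on $V_v$ lies in $\mathcal C_v$ with probability at least $0.73$. The output on $V_0$ does so with probability at most $e^{-25/2}$, again by Hoeffding's inequality. In task (b), the two optimal values differ by more than $199$, and both answers are correct with probability at least $\frac13$. In either case the runs differ with probability at least $\frac13$, and so $\ex Q\ge\frac13e^{t^2d/(2R^2)}$. Finally,
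\[
\frac{t^2d}{2R^2}=\Big(1-\frac{40}\tau\Big)^2\Big(1+\frac{\tau+40}{\sqrt d}\Big)^{-2}\log\kappa\ge\Big(1-\frac{80}\tau-\frac{4\tau}{\sqrt d}\Big)\log\kappa,
\]
which gives the stated bound.
\end{proof}

The best exponent of $\kappa$ for exact sampling, when polynomial factors in $d$ are allowed, is thus at least $1$ and is finite. We do not know whether it equals $1$.

\appendix

\section{Proofs}\label{sec:proofs}

\subsection{Proof of Lemma~\ref{lem:cftp}}\label{sec:cftp}
\begin{proof}
We use coupling from the past \cite{pw}. An independence proposal brings all starting points into a ball, as in \cite{murdoch}. Langevin proposals then contract the ball, and a random grid makes it coalesce, as in \cite{neal,wilson}.

Let $M$ be a sufficiently large universal integer power of $\lceil B\rceil$, and put $h=M^{-20}$ and $n=M^{21}$. Define a random map $\Phi:\R^d\to\R^d$ as the composition of Metropolis--Hastings updates numbered $0,\dots,n+1$. Update $j$ is accepted when the logarithm of its Hastings ratio is at least $-\tau_j$, where the $\tau_j$ are independent standard exponentials. All starting points share the same random variables. The proposals from a point $x$ are as follows.
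\begin{itemize}
\item Update $0$ proposes $Y\sim N(0,4I)$.
\item Update $j$, for $1\le j\le n$, proposes $x-h\nabla U(x)+\sqrt{2h}\,\xi_j$ with $\xi_j\sim N(0,I)$.
\item Update $n+1$ proposes the center of the cell containing $x$ in a uniformly shifted cubic grid of mesh $M^{-3}$. This proposal is uniform on a cube centered at $x$, and hence symmetric.
\end{itemize}
Each update preserves the target law, and so does $\Phi$.

Let $\bar x_0=0$, and let $\bar x_1,\dots,\bar x_n$ be obtained by accepting every Langevin proposal. Let $\mathcal E$ be the event that:
\begin{enumerate}[label=(\arabic*)]
\item $|Y|\le\sqrt M$, and $|\xi_j|\le M$ and $|\bar x_j|\le M$ for all $1\le j\le n$;
\item at most $M^5$ indices $1\le j\le n$ have $\tau_j<M^{-17}$;
\item the ball of radius $3M^{-4}$ about $\bar x_n$ lies in one grid cell, and $\tau_{n+1}\ge1/M$.
\end{enumerate}
This event can be checked in $O(nd)$ operations. The map $x\mapsto x-h\nabla U(x)$ is $(1-h/2)$-Lipschitz, which gives $\ex[|\bar x_{j+1}|^2\mid\bar x_j]\le|\bar x_j|^2+2h(B^2+d)$. The maximal inequality for nonnegative supermartingales then gives $\Pr(\max_j|\bar x_j|>M)\le2(B^2+d)/M$. The rest of (1) fails with probability at most $4d/M+ne^{-(M-\sqrt d)^2/2}$. Item (2) fails with probability at most $1/M$, by Markov's inequality, and (3) fails with probability at most $(6d+1)/M$. Hence $\Pr(\mathcal E)\ge\frac12$.

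We show that $\Phi$ is constant on $\mathcal E$. The log ratio of update $0$ is $\phi(x)-\phi(Y)$, where $\phi(x)=U(x)-U(0)-|x|^2/8$. We have $\phi(Y)\le2BM$ and $\phi(x)\ge|x|^2/8-B|x|$. So every $x$ with $|x|>M$ moves to $Y$, and the state $x_0$ after update $0$ satisfies $|x_0|\le M$.

For a Langevin proposal $y$ from $x$, the log ratio equals
\[
U(x)-U(y)+\tfrac12\langle y-x,\nabla U(x)+\nabla U(y)\rangle+\tfrac h4\big(|\nabla U(x)|^2-|\nabla U(y)|^2\big).
\]
By convexity it is at least $-\frac B2|y-x|^2-\frac h4|\nabla U(y)|^2$. If $|x|\le3M$, then $|y-x|\le2M^{-9}$ and the log ratio is at least $-M^{-17}$. A rejection is then possible only at an index counted in (2), and it displaces the state from the proposal by at most $2M^{-9}$. By induction on $j$, the state $x_j$ after update $j$ satisfies $|x_j|\le3M$ and
\[
|x_j-\bar x_j|\le(1-h/2)^jM+2M^{-9}\,\#\{1\le i\le j:\tau_i<M^{-17}\}.
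\]
In particular $|x_n-\bar x_n|\le Me^{-M/2}+2M^{-4}\le3M^{-4}$. By (3), all starting points receive the same final proposal. Its log ratio is at least $-5BM\sqrt d\,M^{-3}\ge-1/M$, so all of them accept it.

Now draw independent copies $\Phi_1,\Phi_2,\dots$ until the first index $K$ at which $\mathcal E$ occurs, and output $\Phi_1\circ\dots\circ\Phi_K(0)$. If $X$ is an independent sample from the target, then $\Phi_1\circ\dots\circ\Phi_j(X)$ has the target law for each $j$, and it equals the output on $\{K\le j\}$. Letting $j\to\infty$ proves exactness. Since $\ex K\le2$, the expected cost is $O(nd)$.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:compress}}\label{sec:compress}
\begin{proof}
If $t\ge\frac12$, return $\xi$. Otherwise let $s=\ex\xi$. One copy of $\xi$ and one uniform variable give a $\frac{1-s}2$-coin. Apply Huber's theorem with $C=2/(1+2t)$ and $\eps=t/2$, and take the complement of the result. This gives a $\frac{s+2t}{1+2t}$-coin from $O(1/t)$ copies in expectation. Apply the theorem to these new coins with $C=(1+2t)/(4t)$ and $\eps=\frac14$. From $O(1/t)$ of them in expectation, we get a coin $I$ of mean $(s+2t)/(4t)\le\frac34$. Return $\xi'=2t(2I-1)$, which has mean $s$.
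\end{proof}

\end{document}
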